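# Case-control sampling of Gaussian functional data can improve the minimax rate of the first eigenfunction only

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agonkoui, Djibril Moussa and Dabo-Niang obtained root-$N$ rates for multivariate functional principal component analysis (MFPCA) from $N$ curves sampled according to a binary response. We ask whether a favourable response, with rare and informative cases, allows better rates. The population is centred Gaussian, and its covariance operator ranges over a fixed neighbourhood in which sufficiently many leading eigenvalues stay separated. The law of the response given the curve is arbitrary, but does not depend on the unknown covariance. For every such response and every allocation of the sample, no leading eigenfunction beyond the first can be estimated uniformly faster than $N^{-1/2}$. This holds even when the response mechanism and the prevalence are known, with a constant independent of the response. For the first eigenfunction, the best rate over all responses with prevalence $q\le 1/2$ at the centre of the neighbourhood is $(N\log(1/q))^{-1/2}$. With $K$ strata, the root-$N$ lower bound holds from the $K$-th eigenfunction on.

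**Key words:** choice-based sampling; case-control; multivariate functional principal components; minimax lower bound; rare events.

**AMS 2010 Mathematics Subject Classification:** 62D05; 62H25; 62C20.

**Résumé.** Nous considérons une population gaussienne centrée de courbes, stratifiée par une réponse binaire dont le mécanisme ne dépend pas de la covariance. Celle-ci varie dans un voisinage fixé où suffisamment de valeurs propres sont séparées. Aucune réponse ne permet d'estimer uniformément les fonctions propres dominantes autres que la première plus vite que $N^{-1/2}$. Pour la première, la meilleure vitesse est $(N\log(1/q))^{-1/2}$, où $q\le1/2$ est la prévalence au centre du voisinage.

## 1. Introduction

In epidemiology and econometrics, an outcome is often cheap to record, while the curves that may explain it are costly to measure. Individuals are then selected according to their outcome, and the rare outcome is over-sampled. Estimation under such case-control or choice-based designs goes back to Manski and Lerman (1977) and Cosslett (1981). One hopes that a rare individual carries more information than an ordinary one.

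For functional data, Cardot *et al.* (2010) studied principal components under survey designs, and Ahmed *et al.* (2018) treated choice-based samples. Agonkoui *et al.* (2023) combined inverse probability weights with the MFPCA of Happ and Greven (2018). For fixed truncation orders, their Proposition 1 gives the rate $N^{-1/2}$, which is also the rate under random sampling. They motivate the design by a possible gain in accuracy. How large can this gain be?

The known lower bounds for principal components do not answer this question, since they concern random samples. This is the case for Cai *et al.* (2013), Vu and Lei (2013), Koltchinskii *et al.* (2020) and Wahl (2022), and for the recent bounds of Bourarach *et al.* (2026) and Yan and Yao (2026) for discretely observed curves. Selection can change the picture. It may increase Fisher information (Bayarri and DeGroot (1987)). In regression with Gaussian covariates, keeping the extreme observations among $M$ divides the variance of all the slopes by a factor of order $\log M$ (Wang *et al.* (2019)). Hadar and Shayevitz (2019) use a similar selection to estimate Gaussian correlations.

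If the joint law of the curve and the response is unrestricted, a root-$N$ lower bound is routine, because the largest stratum can be perturbed alone. The question is of interest in the Gaussian model, which underlies the first two simulation settings of Agonkoui *et al.* (2023). There, every stratum is informative about the whole population. A single case can even carry arbitrarily large Fisher information about all the leading eigenfunctions at once (Model 2 below).

In this paper we prove lower bounds that hold for all responses simultaneously, over a fixed neighbourhood of Gaussian covariances with separated leading eigenvalues. For a binary response, only the first eigenfunction can benefit in rate, and we determine its best rate. The main tool is Lemma 1: after a small quadratic exponential tilt, any law is sub-Gaussian in every direction orthogonal to some line, with constants that do not depend on the law. To our knowledge, these lower bounds are new.

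Section 2 sets out the model and Section 3 states the results. Section 4 discusses two examples. The proofs are in the appendix.

## 2. Multivariate Functional Principal Component Analysis under Choice-Based Sampling

Let $X=(X_1,\dots,X_P)^\top$ take values in $\mathcal H=\mathcal L^2(I_1)\times\dots\times\mathcal L^2(I_P)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $G_\Gamma$ for the centred Gaussian law on $\mathcal H$ with covariance operator $\Gamma$.

### 2.1. Sampling context

The response $Y$ takes values in $\{0,\dots,K-1\}$, with $K\ge2$. A *rule* is a family $\pi=(\pi_y)$ of measurable functions giving $\pi_y(X)=\mathbb P(Y=y\mid X)$. The rule does not depend on $\Gamma$, and no regularity is required of it. The share and the law of stratum $y$ are
$$Q_y(\Gamma)=\int\pi_y\,dG_\Gamma,\qquad d\mathbb P_{y,\Gamma}=\pi_y\,dG_\Gamma/Q_y(\Gamma).$$
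We consider only rules whose shares are positive on the class $\Theta$ defined below. When $K=2$, stratum 1 consists of the cases and $Q_1$ is the prevalence. Constant rules correspond to random sampling.

### 2.2. Multivariate Karhunen-Loève representation

Write $X=\sum_j\xi_j\phi_j$, where the $\phi_j$ are the eigenfunctions of $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi_J$ be the orthogonal projector onto the span of $\phi_1,\dots,\phi_J$. We fix a covariance operator $\Gamma_0$ with eigenvalues $\lambda_k^0$, a number $\delta\in(0,1)$, and the class
$$\Theta=\{\Gamma:(1-\delta)\Gamma_0\preceq\Gamma\preceq(1+\delta)\Gamma_0\}.$$

### 2.3. Empirical MFPCA and minimax risk

Given $N_y$ curves $X^{(y,i)}$ from each stratum, the weighted covariance estimator is
$$\hat\Gamma=\sum_y\frac{Q_y}{N_y}\sum_{i=1}^{N_y}X^{(y,i)}\otimes X^{(y,i)}.\tag{1}$$
Suppose that each $X_p$ has a finite expansion and that all its univariate components are kept. Then the eigenfunctions of (1) are those computed by Agonkoui *et al.* (2023), and their truncated target is $\phi_j$ itself.

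We compare (1) with a much wider class of procedures. A *procedure* knows $\pi$, $\Theta$ and the exact shares $Q_y(\Gamma)$. It makes $N$ draws. Before each draw it chooses a stratum, possibly at random and in view of the earlier draws, and it then receives an independent curve from that stratum. For a parameter $\theta(\Gamma)$, put
$$R_N(\theta;\pi)=\inf_{\text{procedures}}\ \sup_{\Gamma\in\Theta}\ \mathbb E\|\hat\theta-\theta(\Gamma)\|^2 .$$
Eigenfunctions are compared up to sign, and operators in Hilbert-Schmidt norm. Lower bounds on $R_N$ remain valid for larger models, for unknown rules, and for curves observed on a grid with independent noise.

## 3. Minimax Properties

We use two assumptions, the second for an integer $d$ specified in each statement.

- (H1) $X\sim G_\Gamma$ with $\Gamma\in\Theta$.
- (H2) $(1-\delta)\lambda_k^0>(1+\delta)\lambda_{k+1}^0$ for $k=1,\dots,d$.

By the min-max principle, (H2) keeps the first $d$ eigenvalues positive and uniformly separated on $\Theta$. It holds for small $\delta$ whenever these eigenvalues of $\Gamma_0$ are positive and simple. The rank of $\Gamma_0$ may be finite or infinite.

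The positive constants $c$, $C$, $\tau_0$, and those implicit in $\asymp$, depend only on $\Gamma_0,\delta,d,K$. **They do not depend on the rule**, which may therefore be chosen as a function of $N$.

**Proposition 1** (Lower bounds for all responses). *Assume (H1) and (H2) with $d\ge2K$. For every rule $\pi$ and every $N\ge1$:*

1. *$R_N(\phi_j;\pi)\ge c/N$ for $K\le j\le d$, and $R_N(\Gamma;\pi)\ge c/N$;*
2. *$R_N(\Pi_J;\pi)\ge c/N$ for $K\le J\le d-2K+1$;*
3. *$R_N(\phi_j;\pi)\ge c/(NL)$ for all $j\le d$, where $L=\log\big(e/\min_yQ_y(\Gamma_0)\big)$.*

*Conversely, if $N\ge K$ and $N_y\ge\lfloor N/K\rfloor$ for all $y$, the estimator (1) has risk at most $C/N$ for $\Gamma$ and for $\lambda_j,\phi_j,\Pi_j$, $j\le d$.*

For a binary response, the first eigenfunction is the only one left out of part 1. It is a true exception.

**Proposition 2** (A faster rate for the first eigenfunction). *Assume (H1) and (H2) with $d\ge1$, and let $Y=\mathbb I(\|X\|^2>\tau)$ with $\tau\ge\tau_0$. Then $\log(1/Q_1(\Gamma))\asymp\tau$ on $\Theta$. The leading eigenfunction $\tilde\phi_1$ of the unweighted second moment operator of $n\ge1$ cases satisfies*
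$$\sup_{\Gamma\in\Theta}\mathbb E\|\tilde\phi_1-\phi_1\|^2\le\frac{C}{n\tau}.$$

This estimator uses neither the threshold nor the prevalence.

**Corollary 1.** *Assume (H1) and (H2) with $K=2$ and $d\ge4$. For all $N\ge2$ and $0<q\le1/2$,*
$$\inf_{\pi:\ Q_1(\Gamma_0)=q}R_N(\phi_j;\pi)\asymp\begin{cases}\dfrac1{N\log(1/q)}&\text{if } j=1,\\[2mm]\dfrac1N&\text{if } 2\le j\le d.\end{cases}$$

Eigenvalues behave differently, because the prevalence is itself a scalar function of $\Gamma$.

**Proposition 3** (Eigenvalues). *Assume (H1) and (H2) with $K=2$ and $d\ge2$.*

1. *For $i<j\le d$, every rule $\pi$ and every $N\ge1$, we have $R_N((\lambda_i,\lambda_j);\pi)\ge c/N$.*
2. *For each $j\le d$ and $\varepsilon>0$, there is a rule for which some function of $Q_1(\Gamma)$ is within $\varepsilon$ of $\lambda_j$ for all $\Gamma\in\Theta$.*

Thus any one of these eigenvalues can escape the root-$N$ bound, but no two can do so together. Part 2 relies on exact knowledge of the rule and the prevalence. It explains the form of part 1 and is not meant as a practical method.

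## 4. Examples

**Model 1: Cases defined by their size.** Under the rule of Proposition 2, the weighted estimator misses the logarithmic gain. Fix $\tau$ and let $N_y/N\to H_y>0$. Put
$$\zeta=\xi_1\sum_{k\ge2}\frac{\xi_k\phi_k}{\lambda_1-\lambda_k}.$$
This variable is centred in each stratum, by the symmetry $\xi_1\mapsto-\xi_1$. By the usual linearization (Dauxois *et al.* (1982)), the leading eigenfunction $\hat\phi_1$ of (1) is asymptotically normal. The limit of $\sqrt N(\hat\phi_1-\phi_1)$ has second moment
$$\sum_y\frac{Q_y^2}{H_y}\mathbb E_y\|\zeta\|^2\ge\Big(\sum_yQ_y(\mathbb E_y\|\zeta\|^2)^{1/2}\Big)^2\ge(\mathbb E\|\zeta\|)^2.$$
The last quantity depends on neither $\tau$ nor the allocation. If $\lambda_2>0$, the efficiency of $\hat\phi_1$ relative to $\tilde\phi_1$ computed from $N$ cases is therefore $O(1/\log(1/Q_1))$.

**Model 2: Cases with large information in every direction.** Let $\Gamma_0$ have rank $d$ and let $\delta<1/2$. Use coordinates $x$ in which $\Gamma_0$ is the identity, and take
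$$\pi_1(x)=\min\{1,\kappa e^{(1-2\delta)|x|^2/2}\}.$$
Let $\kappa\to0$. By dominated convergence, the law of the cases converges, in total variation and in moments and uniformly on $\Theta$, to the centred Gaussian law with precision $\Gamma^{-1}-(1-2\delta)I$. This matrix has its spectrum in $[\delta,4\delta]$. At $\Gamma_0$, one case then carries $(2\delta)^{-2}$ times the Fisher information of a random curve, in every direction.

Now clip the spectrum of the empirical covariance of the cases to $[1/(4\delta),1/\delta]$, invert, add $(1-2\delta)I$, and invert again. The two inversions have Lipschitz constants $16\delta^2$ and $4$. For each $N$ and small enough $\kappa$, this gives $R_N(\Gamma;\pi)\le C'\delta^2/N$, where $C'$ depends only on $\Gamma_0$.

### 4.1. Discussion

Model 2 shows that the constant in Proposition 1 must depend on the neighbourhood, however large $N$ is. It also shows that an information bound at a covariance fixed in advance cannot prove the proposition. The difficult covariance has to be selected in view of the rule.

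The proof selects a covariance at which a rare stratum lies close to one line. Perturbations of the precision matrix that vanish on this line are then as hard to detect as in a random sample, up to a constant. To help with $\phi_j$, the line must therefore follow $\phi_j$ as $\Gamma$ varies. But when two scores become correlated, the stratum moves towards the direction of increased variance, whereas the lower of the two eigenfunctions turns away from it. Only $\phi_1$ is never the lower one.

## 5. Conclusion

For Gaussian curves under (H1) and (H2) with $d\ge4$, the root-$N$ rate of Agonkoui *et al.* (2023) cannot be improved for $\phi_2,\dots,\phi_d$ by any binary response, allocation or estimator. For $\phi_1$, the squared error can be divided by a factor of order $\log(1/q)$, and by no more.

Two questions remain. The lower bound constants come from a compactness argument and are not explicit. For $K\ge3$ and $2\le j<K$, we prove only the bound $c/(NL)$, and we do not know whether $c/N$ holds.

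## Appendix

### Reduction to finitely many scores

Let $x\in\mathbb R^d$ collect the coordinates of $X$ on the first $d$ eigenfunctions of $\Gamma_0$, and let $\Omega_0=\mathrm{diag}(1/\lambda_k^0)$. For a symmetric matrix $\Omega$ near $\Omega_0$, let $\Gamma_\Omega$ equal $\Omega^{-1}$ on the span of these eigenfunctions and $\Gamma_0$ on its orthogonal complement. We index laws and shares by $\Omega$. Matrix norms are operator norms.

Fix an open ball $\mathcal O$ around $\Omega_0$, so small that $\Gamma_\Omega\in\Theta$ and $\Omega_0/2\preceq\Omega\preceq3\Omega_0/2$ on its closure. For $\Omega,\Omega+D\in\mathcal O$ and any rule,
$$\frac{d\mathbb P_{y,\Omega+D}}{d\mathbb P_{y,\Omega}}=\frac{e^{-x^\top Dx/2}}{\mathbb E_{y,\Omega}e^{-x^\top Dx/2}},\qquad\frac{Q_y(\Omega+D)}{Q_y(\Omega)}=\det(I+\Omega^{-1}D)^{1/2}\,\mathbb E_{y,\Omega}e^{-x^\top Dx/2}.\tag{2}$$

Let $\omega_1<\dots<\omega_d$ be the eigenvalues of $\Omega$. By (H2), $\lambda_j=1/\omega_j$ and $\phi_j$ is the corresponding eigenvector. These are smooth functions of $\Omega$. Their derivatives in the direction $D$ are
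$$\partial_D\omega_j=\phi_j^\top D\phi_j,\qquad\partial_D\phi_j=-S_jD\phi_j,\qquad\text{where } S_j=\sum_{i\ne j}\frac{\phi_i\phi_i^\top}{\omega_i-\omega_j}.\tag{3}$$

### Three lemmas

The first lemma is a uniform counterpart of the dominating point of large deviation theory (Ney (1983)). Its proof borrows two devices: the maximization of a function weighted by the distance to the boundary, as in Zalcman (1975), and the method of mixtures, as in de la Peña *et al.* (2004).

**Lemma 1.** *Let $z$ be a random vector in a Euclidean space $V\neq\{0\}$, let $r>0$, and let $A$ be a symmetric operator with $\mathbb Ee^{\pm\langle Az,z\rangle}<\infty$. There exist a sign $\sigma$, a unit vector $u$ and $h\in(0,1]$ with the following properties. Put $a=\sqrt{1-h}\,u$, and let $\mathbb E^*$ denote expectation under the law with density proportional to*
$$\exp\{\sigma\langle Az,z\rangle-r(|z|^2-\langle a,z\rangle^2)\}\tag{4}$$
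*with respect to the law of $z$. Then:*

- *(a) $\mathbb E^*\exp(r\langle w,z\rangle^2/4)\le180$ for every unit vector $w\perp u$;*
- *(b) $\mathbb E^*\exp(rh\langle u,z\rangle^2/2)\le2$, and $rh\,\mathbb E^*\langle u,z\rangle^2\ge\log2$ if $h\le1/2$;*
- *(c) $\sigma\,\mathbb E^*\langle Az,z\rangle\ge0$.*

**Proof.** For $\sigma=\pm1$ and $|a|\le1$, let $Z(\sigma,a)$ be the expectation of (4). It is positive, and continuous in $a$ by dominated convergence. Choose $(\sigma,a)$ to maximize $(1-|a|^2)Z(\sigma,a)$. Then $h=1-|a|^2>0$. Write $a=\sqrt{1-h}\,u$, with $u$ arbitrary if $a=0$. Maximality gives
$$\mathbb E^*\exp\{r\langle a',z\rangle^2-r\langle a,z\rangle^2\}\le\frac h{1-|a'|^2}\qquad\text{for all }|a'|<1.\tag{5}$$

*Proof of (b).* Take $a'=\sqrt{1-h/2}\,u$ for the first claim. For the second, take $a'=\sqrt{1-2h}\,u$ and apply Jensen's inequality.

*Proof of (a).* Put $s=\sqrt r\langle u,z\rangle$ and $t=\sqrt r\langle w,z\rangle$. Write $\pm(s,t)=\rho(\cos\vartheta,\sin\vartheta)$ with $\rho\ge0$ and $|\vartheta|\le\pi/2$. For $g\in(0,1]$ and $\psi\in\mathbb R$, take $a'=\sqrt{1-g}\,(u\cos\psi+w\sin\psi)$. Then
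$$r\langle a',z\rangle^2=(1-g)\rho^2\cos^2(\vartheta-\psi)\ge\rho^2-g\rho^2-\rho^2(\vartheta-\psi)^2,$$
so (5) yields
$$\mathbb E^*\exp\{t^2+hs^2-g\rho^2-\rho^2(\vartheta-\psi)^2\}\le h/g.$$

Average this inequality over $\psi\sim\mathcal N(0,2g)$. The average of $e^{-\rho^2(\vartheta-\psi)^2}$ is
$$(1+4g\rho^2)^{-1/2}\exp\{-\rho^2\vartheta^2/(1+4g\rho^2)\}.$$
On the event $\mathcal A_g=\{1\le g\rho^2<2\}$ this is at least $e^{-t^2/2}/3$, because $\rho^2\vartheta^2\le\pi^2t^2/4$ and $\pi^2/20<1/2$. Hence
$$\mathbb E^*\big[e^{t^2/2+hs^2}\,\mathbb I(\mathcal A_g)\big]\le3e^2h/g.$$
On $\mathcal A_g$ we also have $t^2/2+hs^2\ge t^2/4+h\rho^2/4\ge t^2/4+h/(4g)$. Therefore
$$\mathbb E^*\big[e^{t^2/4}\,\mathbb I(\mathcal A_g)\big]\le3e^2\,\frac hg\,e^{-h/(4g)}\le6e^2\int_{h/(2g)}^{h/g}e^{-v/4}\,dv.$$
For $g=1,1/2,1/4,\dots$, the events $\mathcal A_g$ cover $\{\rho\ge1\}$ and the intervals of integration do not overlap. Thus $\mathbb E^*e^{t^2/4}\le e^{1/4}+24e^2<180$.

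*Proof of (c).* The inequality $Z(-\sigma,a)\le Z(\sigma,a)$ reads $\mathbb E^*e^{-2\sigma\langle Az,z\rangle}\le1$. The exponent is integrable by (a) and (b), so Jensen's inequality applies. $\square$

**Lemma 2.** *Let $d\ge K$ and $j\le d$, and let $(\pi^{(n)})$ be any sequence of rules. After passing to a subsequence and relabelling the strata, there exist matrices $\Omega_n\to\Omega\in\mathcal O$, subspaces $U_n\to U$ of $\mathbb R^d$ of dimension at most $K-1$, and constants $b>0$, $C_0<\infty$ such that*
$$\mathbb E_{y,\Omega_n}\exp(b|M_nx|^2)\le C_0\qquad\text{for all } y \text{ and } n.\tag{6}$$
*Here $M_n$ is the orthogonal projector onto $U_n^\perp$, and the expectation is taken under the rule $\pi^{(n)}$. If $j\ge K$, we may also require that $\phi_j(\Omega)\notin U$.*

*When $K=2$, we may further require that either $U_n=\{0\}$ for all $n$, or $U_n=\mathbb Ru_n$ with $|u_n|=1$, $m_n=\mathbb E_{1,\Omega_n}\langle u_n,x\rangle^2\to\infty$, and*
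$$\mathbb E_{1,\Omega_n}\exp(b\langle u_n,x\rangle^2/m_n)\le C_0,\qquad\mathbb E_{0,\Omega_n}\exp(b|x|^2)\le C_0.\tag{7}$$

**Proof.** We treat the strata one at a time, adding at most one dimension at each step. Convergence of subspaces means convergence of their projectors, and $M=\lim M_n$.

Label the strata so that $Q_0(\Omega_0)\ge1/K$. Then $\mathbb P_{0,\Omega_0}\le KG_{\Gamma_0}$, so (6) holds for $y=0$ with $\Omega_n=\Omega_0$ and $U_n=\{0\}$.

Let $1\le k\le K-1$. Suppose that (6) holds for $y<k$ with $\dim U_n\le k-1$, and that $\phi=\phi_j(\Omega)\notin U$ if $j\ge K$.

*Step 1: a direction in which $\phi_j$ turns away.* If $j<K$, put $F=0$. Otherwise let $v=M\phi\ne0$. Since $j-1>k-1$, there is a unit vector $f$ in $\mathrm{span}(\phi_1,\dots,\phi_{j-1})\cap U^\perp$. Put $F=fv^\top+vf^\top$. As $f$ is orthogonal to $\phi$ and $v$, we have
$$\|F\|\le1,\qquad MFM=F,\qquad F\phi=|v|^2f.$$
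For $\sigma=\pm1$ and symmetric $D'$ with $\|D'\|\le2\varepsilon^2$, let $\phi'=\phi_j(\Omega-\sigma\varepsilon F+D')$. By (3), $\phi'=\phi+\sigma\varepsilon|v|^2S_jf+O(\varepsilon^2)$. Moreover $\langle f,S_jf\rangle<0$, because $\omega_i<\omega_j$ for $i<j$. So, for small $\varepsilon>0$, uniformly in $\sigma$ and $D'$,
$$\sigma\langle F\phi',\phi'\rangle=2\varepsilon|v|^4\langle f,S_jf\rangle+O(\varepsilon^2)<0.\tag{8}$$

Fix $\varepsilon\le\min(1,b/3)$ such that the closed ball of radius $4\varepsilon$ around $\Omega$ lies in $\mathcal O$, and such that (8) holds if $j\ge K$. Discard finitely many $n$ so that $\|\Omega_n-\Omega\|\le\varepsilon$.

*Step 2: tilting stratum $k$.* Apply Lemma 1 to $z=M_nx$ under $\mathbb P_{k,\Omega_n}$, with $V=U_n^\perp$, $A=\varepsilon M_nFM_n/2$ and $r=\varepsilon^2$. It produces $\sigma_n,u_n,h_n,a_n$. By (2), the tilted law is the law of $z$ under $\mathbb P_{k,\Omega_n'}$, where
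$$\Omega_n'=\Omega_n+D_n,\qquad D_n=-\sigma_n\varepsilon M_nFM_n+2\varepsilon^2(M_n-a_na_n^\top).$$
Along a subsequence, $\sigma_n=\sigma$, $u_n\to u$ and $h_n\to h$. Then $\Omega_n'\to\Omega'=\Omega-\sigma\varepsilon F+D'$ with $\|D'\|\le2\varepsilon^2$.

*Step 3: the earlier strata.* We have $|x^\top D_nx|\le3\varepsilon|M_nx|^2\le b|M_nx|^2$. For $y<k$, formula (2) and Jensen's inequality give
$$\mathbb E_{y,\Omega_n'}e^{b|M_nx|^2/2}\le\mathbb E_{y,\Omega_n}e^{b|M_nx|^2}\cdot\exp\big(\tfrac b2\,\mathbb E_{y,\Omega_n}|M_nx|^2\big)\le C_0^{3/2}.$$
This bound persists if $U_n$ is enlarged.

*Step 4: the new subspace.* If $h>0$, put $U_n'=U_n$. If $h=0$, put $U_n'=U_n\oplus\mathbb Ru_n$. In both cases, Lemma 1(a),(b) and Hölder's inequality give (6) for stratum $k$ at $(\Omega_n',U_n')$, with new constants, for large $n$.

Suppose that $j\ge K$. We claim that $\sigma\langle Fw,w\rangle\ge0$ for all $w$ in the limit subspace $U'$. If $h>0$, this is clear, because $F$ vanishes on $U$. If $h=0$, Lemma 1(b) gives $m_n=\mathbb E^*\langle u_n,z\rangle^2\to\infty$. The part of $z$ orthogonal to $u_n$ has bounded second moment, so Lemma 1(c) gives
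$$0\le\sigma\,\mathbb E^*\langle Fz,z\rangle=m_n\,\sigma\langle Fu_n,u_n\rangle+O(\sqrt{m_n}).$$
Hence $\sigma\langle Fu,u\rangle\ge0$, which proves the claim. By (8), $\phi_j(\Omega')\notin U'$. This completes the induction.

When $K=2$ there is only one step. If $h=0$, Lemma 1(b) gives $rh_n\ge(\log 2)/m_n$, and then the first bound in (7). The second bound is Step 3 with $M_n=I$. $\square$

**Lemma 3.** *Let $\Omega\pm D\in\mathcal O$ and $0<\gamma\le1$, and suppose that $\mathbb E_{y,\Omega}\exp(|x^\top Dx|/\gamma)\le C_0$ for all $y$.*

- *(a) The function $\Lambda_y(s)=\log\mathbb E_{y,\Omega}e^{-s\,x^\top Dx/2}$ satisfies $\Lambda_y''\le C_0^2\gamma^2$ on $[-1,1]$.*
- *(b) Let $\gamma\le1/(4C_0\sqrt N)$. If two points of the segment $[\Omega-D,\Omega+D]$ have the same shares, and their values of $\theta$ are at distance $\Delta$, then $R_N(\theta;\pi)\ge\Delta^2/16$.*

**Proof.** Put $T=x^\top Dx/2$. For $|s|\le1$, we have $\mathbb Ee^{-sT}\ge1/\mathbb Ee^{sT}\ge1/C_0$ and $T^2e^{-sT}\le\gamma^2e^{2|T|/\gamma}$. This proves (a).

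By (2) and (a), the Kullback-Leibler divergence between the two laws of any stratum is at most $2C_0^2\gamma^2$. A procedure receives the same shares under both hypotheses. By the chain rule, the divergence between the laws of its observations is at most $2NC_0^2\gamma^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two-point bound (Tsybakov (2009), Chapter 2) then gives a risk of at least $(\Delta/2)^2(1-1/4)/2\geq\Delta^2/16$. $\square$

### Proof of Proposition 1

*Part 1.* If the bound for $\phi_j$ fails, there are rules $\pi^{(n)}$ and integers $N_n\ge1$ with $N_nR_{N_n}(\phi_j;\pi^{(n)})\to0$. Apply Lemma 2, and put $\phi=\phi_j(\Omega)$ and $v=M\phi\ne0$. Since $d\ge2K$, there is a $K$-dimensional subspace $W$ orthogonal to $U$ and $\phi$. For unit vectors $w\in W$, set
$$D_n(w)=t_nM_n(vw^\top+wv^\top)M_n,\qquad t_n=\eta/\sqrt{N_n}.$$
Then $|x^\top D_n(w)x|\le2t_n|M_nx|^2$. By (6), the moment condition of Lemma 3(b) holds with $\gamma=2t_n/b$, provided that $\eta$ is a small enough constant.

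Consider the map
$$w\mapsto\big(Q_y(\Omega_n+D_n(w))-Q_y(\Omega_n-D_n(w))\big)_{y=1,\dots,K-1}.$$
It is continuous and odd, from the unit sphere of $W$ to $\mathbb R^{K-1}$. By the Borsuk-Ulam theorem it vanishes at some $w_n$. The matrices $\Omega_n^\pm=\Omega_n\pm D_n(w_n)$ therefore have the same shares.

By (3),
$$\phi_j(\Omega_n^+)-\phi_j(\Omega_n^-)=-2t_n\big\{|v|^2S_jw_n+o(1)+O(t_n)\big\},$$
where $S_j$ is evaluated at $\Omega$ and $o(1)$ refers to $n\to\infty$. Since $w_n\perp\phi$, we have $|S_jw_n|\ge1/(\omega_d-\omega_1)$. For $\eta$ small and $n$ large, the two eigenfunctions are thus at distance at least $c't_n$, also up to sign, with $c'>0$ independent of $n$. Lemma 3(b) gives $\liminf N_nR_{N_n}>0$, a contradiction.

For $\Gamma$, use the same construction with $j=K$. The two covariance operators are at distance at least a constant times $t_n$, since $\|D_n(w_n)\|/t_n\to|v|$.

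*Part 2.* Argue in the same way, with other choices of $v$ and $W$. As $J\ge K$, there is a unit vector $v\in\mathrm{span}(\phi_1,\dots,\phi_J)\cap U^\perp$. As $d\ge J+2K-1$, there is a $K$-dimensional subspace $W$ orthogonal to $U$ and $\phi_1,\dots,\phi_J$. By (3), the derivative of $\Pi_J$ in the direction $vw^\top+wv^\top$ has the entries
$$-\frac{\langle v,\phi_i\rangle\langle w,\phi_l\rangle}{\omega_l-\omega_i},\qquad i\le J<l.$$
Its Hilbert-Schmidt norm is at least $1/(\omega_d-\omega_1)$, and the conclusion follows as before.

*Part 3.* Suppose that $N_nL_nR_{N_n}(\phi_j;\pi^{(n)})\to0$, and apply Lemma 2. Since $2\Omega_0-\Omega_n\succeq\Omega_0/2$, the Cauchy-Schwarz inequality gives
$$Q_y(\Omega_0)^2\le Q_y(\Omega_n)\int\Big(\frac{dG_{\Omega_0}}{dG_{\Omega_n}}\Big)^2dG_{\Omega_n}\le CQ_y(\Omega_n).$$
With $b'=1/(8\lambda_1^0)$, it follows that $\mathbb E_{y,\Omega_n}e^{b'|x|^2}\le C/Q_y(\Omega_n)\le Ce^{2L_n}$. As $L_n\ge1$, Jensen's inequality gives
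$$\mathbb E_{y,\Omega_n}\exp(b'|x|^2/L_n)\le C.\tag{9}$$

Take $\phi$ and $W$ as in part 1, and put
$$D_n(w)=t_n\big\{\phi(M_nw)^\top+(M_nw)\phi^\top\big\},\qquad t_n=\eta/\sqrt{N_nL_n}.$$
Then
$$|x^\top D_n(w)x|\le2t_n|x||M_nx|\le\frac{\eta}{\sqrt{N_n}}\Big(\frac{|x|^2}{L_n}+|M_nx|^2\Big).$$
By (6), (9) and the Cauchy-Schwarz inequality, the moment condition of Lemma 3(b) holds for small $\eta$. Choose $w_n$ by the Borsuk-Ulam theorem. The two eigenfunctions differ by $-2t_n\{S_jw_n+o(1)+O(t_n)\}$, which again gives a contradiction.

*Upper bound.* The estimator (1) is unbiased, and
$$\mathbb E\|\hat\Gamma-\Gamma\|_{HS}^2\le\sum_y\frac{Q_y^2}{N_y}\mathbb E_y\|X\|^4\le\frac{2K}N\,\mathbb E\|X\|^4\le\frac{6K}N(\operatorname{tr}\Gamma)^2.$$
We have $|\hat\lambda_j-\lambda_j|\le\|\hat\Gamma-\Gamma\|$. Up to sign, we also have $\|\hat\phi_j-\phi_j\|\le2^{3/2}\|\hat\Gamma-\Gamma\|/g_j$, where $g_j$ is the distance from $\lambda_j$ to the other eigenvalues (Bosq (2000), Lemmas 4.2 and 4.3). These gaps are bounded below by (H2). The bound for $\Pi_j$ follows by summation. $\square$

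### Proof of Proposition 2

The tail comparison below is classical (Zolotarev (1961)). We include it to obtain uniformity on $\Theta$.

Write $X=\xi_1\phi_1+X'$, where the two terms are independent, and let $\bar F(t)=\mathbb P(\xi_1^2>t)$. Mills' ratio gives $\bar F(t)\asymp(1+t)^{-1/2}e^{-t/(2\lambda_1)}$ for $t\ge0$. Hence, for all $s\ge0$,
$$\bar F(\tau-s)\le C(1+s)^{1/2}e^{s/(2\lambda_1)}\bar F(\tau),\qquad\bar F(\tau+s)\le Ce^{-s/(2\lambda_1)}\bar F(\tau).\tag{10}$$
By (H2) and the bound on the trace, there is a fixed $\beta>1$ such that, uniformly on $\Theta$,
$$\mathbb E\,e^{\beta\|X'\|^2/(2\lambda_1)}=\prod_{k\ge2}(1-\beta\lambda_k/\lambda_1)^{-1/2}\le C.$$

Given $X'$, the probability of being a case is $\bar F(\tau-\|X'\|^2)$. So (10) gives, for $\tau\ge1$,
$$\bar F(\tau)\le Q_1\le C\bar F(\tau),\qquad\mathbb E_1\|X'\|^4\le C,\qquad\mathbb E_1\xi_1^4\le C\tau^2.$$
In particular, $\log(1/Q_1)\asymp\tau$ for $\tau\geq\tau_0$, if $\tau_0$ is large enough.

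Let $\bar w$ and $\bar b$ be the averages of $\|X'\|^2$ and $\xi_1X'$ over the $n$ cases. The leading empirical eigenvalue $\tilde\lambda$ is at least the average of $\xi_1^2$, hence at least $\tau-\bar w$. Write $\tilde\phi_1=\alpha\phi_1+\psi$ with $\psi\perp\phi_1$. Projecting the eigenvalue equation onto $\phi_1^\perp$ gives
$$\tilde\lambda\|\psi\|\le\|\bar b\|+\bar w\|\psi\|.$$
Thus $\|\psi\|\le2\|\bar b\|/\tau$ on the event $\{\bar w\le\tau/4\}$.

Among the cases, $\xi_1X'$ is centred by symmetry, so $\mathbb E\|\bar b\|^2\le C\tau/n$. If $\tau_0\ge8\sup\mathbb E_1\|X'\|^2$, Chebyshev's inequality gives $\mathbb P(\bar w>\tau/4)\le C/(n\tau^2)$. Finally, up to sign, $\|\tilde\phi_1-\phi_1\|^2\le2\|\psi\|^2\le2$. The result follows. $\square$

**Proof of Corollary 1.** The lower bounds and the upper bound for $j\ge2$ are in Proposition 1. For $j=1$, choose $\tau$ with $G_{\Gamma_0}(\|X\|^2>\tau)=q$. If $\tau\ge\tau_0$, use Proposition 2 with $n=N$. Otherwise $q\ge c$, and the estimator (1) suffices. $\square$

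### Proof of Proposition 3

*Part 1.* Suppose that the bound fails along a sequence of rules and sample sizes. Apply Lemma 2 with the index $j\ge2$, and put $t_n=\eta/\sqrt{N_n}$. Eigenvectors below are evaluated at $\Omega$.

If $U_n=\{0\}$, let $D_n(w)=t_n(w_1\phi_i\phi_i^\top+w_2\phi_j\phi_j^\top)$ for $w$ on the unit circle. For some $w_n$, the matrices $\Omega_n\pm D_n(w_n)$ have the same shares. By (3), their values of $(\omega_i,\omega_j)$ differ by $2t_n\{w_n+o(1)+O(t_n)\}$. Lemma 3(b) gives a contradiction.

Otherwise (7) holds. Put $v=M\phi_j\ne0$ and
$$D_n(s)=t_n\big(M_nvv^\top M_n+s\,u_nu_n^\top/m_n\big).$$
By (6) and (7), Lemma 3 applies with $\gamma=2t_n(1+|s|)/b$ whenever this number is small. Then (2) and Lemma 3(a) give
$$\log\frac{Q_1(\Omega_n+D_n(s))}{Q_1(\Omega_n)}=-\frac{t_n}2\Big\{s+O(1)+O(|s|/m_n)+O\big(t_n(1+s^2)\big)\Big\},$$
with constants independent of $n$ and $s$.

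Choose $s_0$ large, and then $\eta$ small. For large $n$, the right side has opposite signs at $s=\pm s_0$, so it vanishes at some $s_n\in[-s_0,s_0]$. The matrices $\Omega_n$ and $\Omega_n+D_n(s_n)$ have the same shares. Their values of $\omega_j$ differ by $t_n\{|v|^4+o(1)+O(t_n)\}$. Lemma 3(b) again gives a contradiction.

*Part 2.* Let $\mathcal F\subset\ell^\infty(\Theta)$ be the uniform closure of the functions $\Gamma\mapsto\int g\,dG_\Gamma$, with $g$ bounded and complex valued. It is a closed subspace, stable under taking real parts. For $\operatorname{Im}z>0$, put
$$f_\Gamma(z)=\prod_k(1-z\lambda_k)^{-1/2},$$
with principal branches. These holomorphic functions are locally bounded, uniformly in $\Gamma$. So $z\mapsto f_\cdot(z)$ is holomorphic with values in $\ell^\infty(\Theta)$. For $s>0$, we have $f_\Gamma(\mathrm is)=\mathbb Ee^{\mathrm is\|X\|^2/2}$, so $f_\cdot(\mathrm is)\in\mathcal F$. The identity theorem in the quotient $\ell^\infty(\Theta)/\mathcal F$ shows that $f_\cdot(z)\in\mathcal F$ for all $z$ in the upper half-plane.

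By (H2), there is an interval $[\alpha,\beta]\subset(0,\infty)$ that contains $1/\lambda_j$ and excludes every other $1/\lambda_k$, with margins uniform on $\Theta$. For $T\ge2$, let $I_T(\Gamma)$ be the integral of $e^{-Tz}f_\Gamma(z)$ along the upper half-circle from $\alpha$ to $\beta$. The integrand is uniformly bounded there, so $I_T\in\mathcal F$.

Deform the contour onto the real axis, where the singularity at $1/\lambda_j$ is integrable. The boundary value of $f_\Gamma$ is $\mathrm i^{j-1}|f_\Gamma|$ to the left of $1/\lambda_j$ and $\mathrm i^j|f_\Gamma|$ to its right. Also $|f_\Gamma(s)|\asymp|s-1/\lambda_j|^{-1/2}$ on $[\alpha,\beta]$. Consequently, uniformly on $\Theta$,
$$\operatorname{Re}(\mathrm i^{-j}I_T)=\int_{1/\lambda_j}^\beta e^{-Ts}|f_\Gamma(s)|\,ds\asymp T^{-1/2}e^{-T/\lambda_j}.$$

By the definition of $\mathcal F$, there is a bounded real function $g$ with $\int g\,dG_\Gamma\asymp T^{-1/2}e^{-T/\lambda_j}$ on $\Theta$. Under the rule $\pi_1=1/2+g/(4\sup|g|)$, the prevalence determines
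$$-\frac1T\log\int g\,dG_\Gamma=\frac1{\lambda_j}+O\Big(\frac{\log T}T\Big).$$
It remains to take $T$ large. $\square$

## References

- Agonkoui, C.J., Djibril Moussa, F. and Dabo-Niang, S. (2023). Multivariate functional principal component analysis for endogenously stratified data. *Afrika Statistika*, 17(4).
- Ahmed, M.-S., Attouch, M.K. and Dabo-Niang, S. (2018). Binary functional linear models under choice-based sampling. *Econometrics and Statistics*, 7, 134-152.
- Bayarri, M.J. and DeGroot, M.H. (1987). Information in selection models. In *Probability and Bayesian Statistics*. Plenum.
- Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.
- Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.
- Cai, T.T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Annals of Statistics*, 41, 3074-3110.
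- Cardot, H., Chaouch, M., Goga, C. and Labruère, C. (2010). Properties of design-based functional principal components analysis. *Journal of Statistical Planning and Inference*, 140, 75-91.
- Cosslett, S.R. (1981). Maximum likelihood estimator for choice-based samples. *Econometrica*, 49, 1289-1316.
- Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *Journal of Multivariate Analysis*, 12, 136-154.
- de la Peña, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 1902-1933.
- Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. *IEEE Transactions on Information Theory*, 65, 5323-5338.
- Happ, C. and Greven, S. (2018). Multivariate functional principal component analysis for data observed on different (dimensional) domains. *Journal of the American Statistical Association*, 113, 649-659.
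- Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Annals of Statistics*, 48, 464-490.
- Manski, C.F. and Lerman, S.R. (1977). The estimation of choice probabilities from choice based samples. *Econometrica*, 45, 1977-1988.
- Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *Annals of Probability*, 11, 158-167.
- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Vu, V.Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Annals of Statistics*, 41, 2905-2947.
- Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 58. arXiv:2005.06869.
- Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, 114, 393-405.
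- Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
- Zalcman, L. (1975). A heuristic principle in complex function theory. *American Mathematical Monthly*, 82, 813-817.
- Zolotarev, V.M. (1961). Concerning a certain probability problem. *Theory of Probability and its Applications*, 6, 201-204.
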